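\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Free}{\mathcal{F}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\ball}{\mathcal{N}}
\newcommand{\LK}{\mathcal{L}_{\mathsf{K}}}
\newcommand{\Lab}{\mathcal{L}_{ab}}
\newcommand{\sign}[2]{{\{\![#1]\!\}}_{#2}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\msgs}{\mathrm{msgs}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\K}[1]{\mathsf{K}_{#1}}
\newcommand{\dn}{\downarrow}
\newcommand{\mk}[1]{\mathsf{#1}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}

\begin{document}
\title{The Logic of Knowledge over All Unforged Message States Is $\Pi^1_1$-Complete\\
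\Large{(A Limit to Formal Theories of Knowledge Transfer between Two or More Agents)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer's logic of instant interactive proofs (LiiP) explains proofs by the knowledge that they induce in agents who hold finitely many paired and signed messages. We determine the complexity of this knowledge on the \emph{standard state space}, which consists of all distributions of such messages in which no signature is forged. For any finite number $n\geq2$ of agents, validity on this space is $\Pi^1_1$-complete. The lower bound needs only propositional variables, Boolean connectives, and the S5-knowledge of two agents. It uses no time, no common knowledge, no quantifiers, and no message terms in formulas. Hence neither basic epistemic logic nor the language of LiiP has a recursive axiomatisation that is sound and complete for this space. Both defining features of the space are needed. The logic of knowledge becomes decidable if all forged distributions are added, and also if validity is taken over arbitrary spaces of unforged states.
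\end{abstract}

\section{Introduction}
This paper is about what agents know in virtue of the unforgeability of signatures. Our setting is the concrete semantics that Kramer constructed for his logic of non-monotonic or \emph{instant} interactive proofs, LiiP \cite{LiiP}, a companion of his logic of persistent proofs, LiP \cite{LiP}. Our goal is to settle whether the laws of such knowledge can be axiomatised when nothing but unforgeability is assumed.

In that semantics, each agent holds a finite data base of messages. She can pair and unpair messages, open anybody's signature, and sign in her own name. She knows a proposition when it is true in every state in which she can derive the same messages. A message is an instant proof of $\phi$ to her when adding it to her data base would make her know $\phi$.

Unforgeability gives an agent $a$ two kinds of information about an agent $b$.
\begin{itemize}
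\item If $a$ holds $b$'s signature on $M$, then she knows that $b$ can derive $M$. This \emph{lower} bound on $b$'s data persists whatever she learns later.
\item If $a$ cannot derive $M$, then she knows that $b$ does not hold her signature on $M$. This \emph{upper} bound is temporary, since she loses it on learning $M$.
\end{itemize}
Knowledge of the second kind is what instant proofs can express. We shall make essential use of both kinds.

The state space is a parameter in \cite{LiiP}. Omitting a state from it gives the agents extra information, for instance that some protocol is being followed. To isolate what signatures alone convey, we take the space $\U$ of \emph{all} unforged states. Up to derivable messages, these are just the states reachable by unrestricted message passing (Fact~\ref{fact:reach}). The completeness theorem for LiiP \cite[Theorem~3]{LiiP} concerns an abstract semantic interface. It does not say which laws hold on $\U$, or whether further axioms could capture them.

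\subsection{Contribution}\label{sec:contribution}
We prove that no recursive set of axioms can do so. For two or more agents, validity on $\U$ is $\Pi^1_1$-complete, already for formulas built from propositional variables with Boolean connectives and two knowledge modalities $\K a$ and $\K b$ (Theorem~\ref{thm:main}). Three results complete the picture.
\begin{enumerate}
\item The whole language of LiiP has the same complexity on $\U$. So does the two-agent epistemic language when the alternation depth of $a$'s and $b$'s signatures is bounded by a sufficiently large constant (Corollaries~\ref{cor:liip} and~\ref{cor:bounded}).
\item Some two-agent formula is satisfiable on $\U$, but not under any computable or even hyperarithmetical valuation (Corollary~\ref{cor:policy}).
\item The logic of knowledge is decidable if we drop either unforgeability or the requirement that all unforged states be present (Proposition~\ref{prop:sharp}).
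\end{enumerate}
The classical $\Pi^1_1$ lower bounds in epistemic logic rely on iteration in the language, such as time with common knowledge \cite{HV} or iterated announcements \cite{MM}. Here the language is the basic one, and all the complexity comes from the states.

We reduce from Harel's recurrent tiling problem \cite{Harel85,Harel86}. The main obstacle is that a basic epistemic formula sees only a bounded neighbourhood of an unknown state and cannot name any message. Successive witnesses for its possibility operators may therefore drift out of the region that it controls. We overcome this in three steps. First, a formula can equip the neighbourhood with integer levels, and near a freshly countersigned data base these levels are forced to count rounds of countersigning exactly. Second, this lets us pull witnesses back into one fixed family of data bases without changing their labels. The family is closed under merging, and we encode a grid in it, in the spirit of the recent undecidability proofs for Medvedev's logic \cite{AK,Paw}. Third, the finiteness of data bases enforces recurrence.

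\subsection{Roadmap}
Section~\ref{sec:logic} defines the standard state space and describes its two-agent indistinguishability structure as a graph. Section~\ref{sec:tiling} gives the reduction, the main theorem, and its consequences. Section~\ref{sec:conclusion} discusses scope and related work. Appendix~\ref{app:adequacy} proves both directions of the reduction.

\section{Logic of unforged states}\label{sec:logic}
Fix a finite set $\agents$ of agents with two distinct members $a$ and $b$. Also fix a decidable, possibly empty, countable set of atomic data $B$. Messages, data mining, and indistinguishability are those of \cite[Definitions~1 and~3]{LiiP}.

\begin{definition}[Messages and data mining]
Messages are the terms
\[
M ::= c \mid B \mid \sign Mc \mid (M,M) \qquad (c\in\agents).
\]
We call $\sign Mc$ a \emph{$c$-signed} message with \emph{content} $M$. For a set $D$ of messages, $\cl_c(D)$ is the least superset of $D\cup\{c\}$ that is closed under pairing, under unpairing, under passing from $M$ to $\sign Mc$, and under passing from $\sign Md$ to $(M,d)$ for every $d\in\agents$. We write $\cl_c(M)$ for $\cl_c(\{M\})$.

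A \emph{$c$-base} is a set $\cl_c(D)$ with $D$ finite, and $c$ is its \emph{owner}. The \emph{join} of two $c$-bases is $v\sqcup w:=\cl_c(v\cup w)$.
\end{definition}

\begin{definition}[State spaces]
A \emph{state space} is a set $\mathcal S$ together with a finite set $\msgs_c(s)$ of messages for each $c\in\agents$ and $s\in\mathcal S$.
\begin{itemize}
\item The base of $c$ in $s$ is $\cl_c^s:=\cl_c(\msgs_c(s))$.
\item $s\equiv_c s'$ means that $\cl_c^s=\cl_c^{s'}$.
\item A state $s$ is \emph{unforged} if $\sign Md\in\cl_c^s$ implies $M\in\cl_d^s$, for all $c$, $d$, and $M$.
\item The \emph{free} space $\Free$ consists of all tuples $s=(D_c)_{c\in\agents}$ of finite sets of messages, with $\msgs_c(s):=D_c$.
\item The \emph{standard} space $\U$ consists of all unforged members of $\Free$.
\end{itemize}
\end{definition}
This is the unforgeability condition invoked in the proof of the signature property in \cite[Proposition~7]{LiiP}.

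\begin{definition}[Language and validity]
The language $\LK$ is given by
\[
\phi ::= P \mid \neg\phi \mid \phi\land\phi \mid \K c\phi \qquad (c\in\agents),
\]
where $P$ ranges over countably many propositional variables. Its fragment with only the modalities $\K a$ and $\K b$ is $\Lab$. A \emph{valuation} assigns an arbitrary set of states to each variable. The connectives are classical, and $\K c\phi$ is true at $s$ if $\phi$ is true at all $s'\equiv_c s$. A formula is \emph{valid} on a state space if it is true at all states under all valuations, and \emph{satisfiable} if its negation is not valid.
\end{definition}

In the concrete semantics of LiiP, the formula $M::_c^{\emptyset}\phi$ is true at $s$ when $\phi$ is true at all $s'$ with $\cl_c^{s'}=\cl_c(\msgs_c(s)\cup\{M\})$. So $\K c\phi$ is the LiiP-formula $c::_c^{\emptyset}\phi$, and $\LK$ is a fragment of the language of LiiP.

We now collect the properties of bases that we need. Let $\sub(D)$ be the set of subterms of members of $D$, where the name $d$ counts as a subterm of $\sign Md$. A \emph{$c$-token} is a datum, a name other than $c$, or a message signed by an agent other than $c$. The \emph{tokens of} a $c$-base are the $c$-tokens in it.

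\begin{lemma}[Tokens]\label{lem:tokens}
$M\in\cl_c(D)$ if and only if every $c$-token that is a subterm of $M$ lies in $\sub(D)$. Hence a base is closed under subterms, has finitely many tokens, and is generated by them. The tokens of $v\sqcup w$ are those of $v$ together with those of $w$.
\end{lemma}
\begin{proof}
The messages satisfying the condition include $D\cup\{c\}$ and are closed under the four rules. Conversely, $\sub(D)\subseteq\cl_c(D)$ by unpairing and opening signatures. A message satisfying the condition is built from $c$ and members of $\sub(D)$ by pairing and $c$-signing.
\end{proof}

\begin{fact}[Reachability]\label{fact:reach}
Start from empty data bases, and repeatedly give some agent a datum or a message that some agent can derive. The tuples of bases so obtained are exactly those of the states in $\U$.
\end{fact}
\begin{proof}
A signed token gained in such a step was already in some base, so the state stays unforged. Conversely, let $s\in\U$, and give all agents the tokens of their bases in $s$, in order of increasing size. A name can be derived by its bearer. When a token $\sign Md$ is due, $d$ has received all $d$-tokens in $M$, because $M\in\cl_d^s$. So $d$ can derive $\sign Md$.
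\end{proof}

From now on, a \emph{base} is an $a$-base or a $b$-base unless stated otherwise. We call $a$ and $b$ each other's \emph{partner}.

\begin{definition}[Attestation and adjacency]
Let $v$ be a base whose owner has partner $d$. The base \emph{attested} by $v$ is
\[
v^{\dn}:=\cl_d(\{M \mid \sign Md\in v\}).
\]
It is a $d$-base by Lemma~\ref{lem:tokens}. We write $v^{\dn k}$ for the $k$-fold iterate, with $v^{\dn0}=v$. Bases $v$ and $w$ with different owners are \emph{adjacent}, or \emph{neighbours}, if $v^{\dn}\subseteq w$ and $w^{\dn}\subseteq v$. Walks and distances refer to this bipartite graph. Walks may repeat vertices.
\end{definition}

\begin{lemma}[Laws of attestation]\label{lem:laws}
Let $\{c,d\}=\{a,b\}$, and let $v$ and $w$ be $c$-bases.
\begin{enumerate}
\item $(v\sqcup w)^{\dn}=v^{\dn}\sqcup w^{\dn}$. In particular, attestation is monotone.
\item $v^{\dn2}\subseteq v$.
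\item $\cl_d(\sign Mc)^{\dn}=\cl_c(M)$. In particular, $v=u^{\dn}$ for some $d$-base $u$.
\item Suppose that $v=\cl_c(M)$ and $d\in v$, and put $v^+:=\cl_c(\sign{\sign Mc}d)$. Then $v^+$ has the tokens of $v$ and exactly one new token, namely its displayed generator. Moreover $(v^+)^{\dn}=\cl_d(\sign Mc)$ and $(v^+)^{\dn2}=v$, and every $c$-base strictly included in $v^+$ is included in $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:tokens} throughout. For 1, the $d$-signed members of $v\sqcup w$ are those of $v$ and those of $w$. For 2, a $c$-signed member of $v^{\dn}$ is a subterm of some $M$ with $\sign Md\in v$, so its content is in $v$. For 3, the $c$-signed members of $\cl_d(\sign Mc)$ are $\sign Mc$ and subterms of $M$. Also, by pairing, every base is generated by one message. For 4, the $c$-tokens among the subterms of the generator are the generator itself, $d$, and those in $M$. The two equations follow from 3. A strictly smaller base lacks the generator, so all its tokens are in $v$.
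\end{proof}

We call any base $v^+$ as in item~4 a \emph{seal} of $v$. By item~2, $v$ is adjacent to $v^{\dn}$. By item~1, \emph{joins preserve adjacency}: if the $c$-bases $v,v'$ are adjacent to $w,w'$ respectively, then $v\sqcup v'$ is adjacent to $w\sqcup w'$.

\begin{proposition}[Edges are states]\label{prop:edges}
An $a$-base $x$ and a $b$-base $y$ are adjacent if and only if $x=\cl_a^s$ and $y=\cl_b^s$ for some $s\in\U$.
\end{proposition}
\begin{proof}
The two bases of an unforged state are adjacent by definition. Conversely, let $x=\cl_a(D_a)$ and $y=\cl_b(D_b)$ be adjacent, and give every other agent the data base $D_a\cup D_b$. Let $\sign Md$ be in the base of an agent $c$. If $d=c$, that base contains $M$. Otherwise $\sign Md\in\sub(D_a\cup D_b)\subseteq x\cup y$. If $d\notin\{a,b\}$, then $d$ can derive $M$. If $d=a$, then $M\in x$ or $M\in y^{\dn}\subseteq x$. The case $d=b$ is symmetric.
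\end{proof}

\begin{proposition}[Walks]\label{prop:walks}
Let $v$ and $w$ be bases, with the same owner if $k$ is even and different owners if $k$ is odd. There is a walk of length $k$ from $v$ to $w$ if and only if $v^{\dn k}\subseteq w$ and $w^{\dn k}\subseteq v$.
\end{proposition}
\begin{proof}
A walk yields the inclusions by induction and monotonicity. Given the inclusions, put $z_i:=v^{\dn i}\sqcup w^{\dn(k-i)}$ for $0\leq i\leq k$. Then $z_0=v$ and $z_k=w$. Consecutive terms are adjacent because joins preserve adjacency.
\end{proof}

The \emph{height} $h(v)$ of a base is its distance from $\mathbf0:=\cl_b(\emptyset)$. By the next result, it measures the alternation depth of $a$'s and $b$'s signatures, up to an additive constant.

\begin{proposition}[Height]\label{prop:height}
The height $h(v)$ is finite and is the least $k$ with $v^{\dn k}=\mathbf0$. The heights of neighbours differ by exactly one. Moreover $h(v^{\dn})=h(v)-1$ for $v\neq\mathbf0$, and $h(v\sqcup w)=\max(h(v),h(w))$.
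\end{proposition}
\begin{proof}
Attestation decreases the size of the largest partner-signed message, as long as there is one. So it eventually reaches $\cl_a(\emptyset)$ or $\mathbf0$, and it swaps these two. They are the least bases of their owners. Hence, by Proposition~\ref{prop:walks}, there is a walk of length $k$ from $v$ to $\mathbf0$ if and only if $v^{\dn k}=\mathbf0$. The remaining claims follow from this, from bipartiteness, and from Lemma~\ref{lem:laws}.1.
\end{proof}

\section{Recurrent tiling as epistemic satisfiability}\label{sec:tiling}
A \emph{tiling system} $\TS=(\Delta,H,V,\tau_0)$ consists of a finite set $\Delta$, relations $H,V\subseteq\Delta^2$, and a tile $\tau_0\in\Delta$. A \emph{recurrent tiling} is a map $f:\mathbb N^2\to\Delta$ such that
\[
(f(i,k),f(i+1,k))\in H \quad\text{and}\quad (f(i,k),f(i,k+1))\in V
\]
for all $i,k$, and $f(0,k)=\tau_0$ for infinitely many $k$. Our lower bound rests on one external result.

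\begin{fact}[Harel \cite{Harel85,Harel86}]\label{fact:harel}
The set of tiling systems that have a recurrent tiling is $\Sigma^1_1$-complete.
\end{fact}

Fix $\TS$. We first define a finite vocabulary for describing finite sets of numbered \emph{columns}, \emph{rows}, and \emph{tickets}. Tickets enforce recurrence. A row is \emph{paid} when it comes with one ticket for each row from itself up to the next one that starts with $\tau_0$. Passing any other row uses up a ticket. A \emph{clash} signals two different columns, or two different rows, of equal parity. In the next two definitions, $i$ and $j$ range over $\{0,1\}$.

\begin{definition}[Labels]\label{def:labels}
The \emph{sorts} are $\mk{col}_0$, $\mk{col}_1$, $\mk{row}_0$, $\mk{row}_1$, and $\mk{tic}$. For a sort $\sigma\neq\mk{tic}$, let $\bar\sigma$ be $\sigma$ with the other subscript. Table~\ref{tab:attributes} lists the \emph{attributes}, each with a support and a set of values. Its last column is used only in Appendix~\ref{app:complete}.

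The \emph{marks} are the sorts, the expressions ``attribute${}={}$value'', and the symbols $\mk{clash}$, $\mk{paid}_0$, and $\mk{paid}_1$. A set of marks is \emph{clean} if it does not contain $\mk{clash}$. A \emph{label} is a set $m$ of marks with the following properties.
\begin{itemize}
\item[(L1)] It contains a sort.
\item[(L2)] If it includes the support of an attribute, it gives that attribute at least one value. It gives exactly one if, in addition, $m$ is clean and the attribute is not $\mk{own}_0$ or $\mk{own}_1$.
\item[(L3)] Suppose that $m$ is clean and contains $\mk{tile}_{i,j}=\tau$. If it contains $\mk{next}_{\mk{col}_i}=\yes$ and $\mk{tile}_{1-i,j}=\tau'$, then $(\tau,\tau')\in H$. If it contains $\mk{next}_{\mk{row}_j}=\yes$ and $\mk{tile}_{i,1-j}=\tau'$, then $(\tau,\tau')\in V$.
\item[(L4)] If $m$ is clean and contains $\mk{first}=\yes$, $\mk{hit}_j=\yes$, and $\mk{tile}_{0,j}=\tau$, then $\tau=\tau_0$.
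\end{itemize}
\end{definition}

\begin{table}[t]
\centering
\caption{Attributes}\label{tab:attributes}
\smallskip
\small
\begin{tabular}{|l|l|l|p{4.9cm}|}
\hline
attribute & support & values & intended value\\
\hline
$\mk{next}_\sigma$ & $\sigma,\bar\sigma$ & yes, no & whether the number of the $\bar\sigma$-item is that of the $\sigma$-item plus one\\
$\mk{first}$ & $\mk{col}_0$ & yes, no & whether the column has number $0$\\
$\mk{hit}_j$ & $\mk{row}_j$ & yes, no & whether the row starts with $\tau_0$\\
$\mk{tile}_{i,j}$ & $\mk{col}_i,\mk{row}_j$ & $\Delta$ & the tile where column and row meet\\
$\mk{own}_j$ & $\mk{row}_j,\mk{tic}$ & yes, no & whether row and ticket have the same number\\
\hline
\end{tabular}
\end{table}

\begin{definition}[Demands]
A \emph{demand} consists of two properties of labels, its \emph{premise} and its \emph{goal}. We write them to the left and right of $\leadsto$. The \emph{growth demands} are:
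\begin{itemize}
\item[(G1)] clean, with $\sigma\neq\mk{tic}$ as only sort $\leadsto$ clean, containing $\bar\sigma$ and $\mk{next}_\sigma=\yes$;
\item[(G2)] clean, with $\mk{row}_j$ as only sort $\leadsto$ clean, containing $\mk{paid}_j$, with exactly the sorts $\mk{row}_j$ and $\mk{tic}$.
\end{itemize}
The \emph{shrink demands} are:
\begin{itemize}
\item[(S1)] containing the sort $\sigma$ $\leadsto$ with $\sigma$ as only sort;
\item[(S2)] containing $\mk{paid}_j$ $\leadsto$ containing $\mk{paid}_j$, with exactly the sorts $\mk{row}_j$ and $\mk{tic}$;
\item[(S3)] containing $\mk{paid}_j$ $\leadsto$ containing $\mk{row}_j$ and $\mk{tic}$ but not $\mk{own}_j=\no$;
\item[(S4)] clean, containing $\mk{paid}_j$, $\mk{hit}_j=\no$, and $\mk{next}_{\mk{row}_j}=\yes$ $\leadsto$ containing $\mk{row}_j$ and $\mk{paid}_{1-j}$ but not $\mk{own}_j=\yes$.
\end{itemize}
\end{definition}

We next place labels on the graph of bases. Informally, $\mu_1(v)$ describes the items carried by $v$, and $\mu_{k+1}(v)$ describes those carried by $v^{\dn k}$. The definition itself mentions only adjacency, since that is all a formula can see.

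\begin{definition}[Scaffold]\label{def:scaffold}
Let $y_*$ be a $b$-base, and let $\ball_r$ be the set of bases at distance at most $r$ from $y_*$. A \emph{scaffold} for $\TS$ with \emph{centre} $y_*$ assigns to every $v\in\ball_{41}$ an integer \emph{level} $\ell(v)$ and labels $\mu_1(v),\dots,\mu_8(v)$, such that every $v\in\ball_{40}$ satisfies the following conditions.
\begin{itemize}
\item[(C1)] Each neighbour of $v$ has level $\ell(v)+1$ (an \emph{upper} neighbour) or level $\ell(v)-1$ (a \emph{lower} neighbour).
\item[(C2)] For $1\leq k\leq7$: every upper neighbour $w$ has $\mu_{k+1}(w)\subseteq\mu_k(v)$; some upper neighbour $w$ has $\mu_{k+1}(w)=\mu_k(v)$; and some lower neighbour $u$ has $\mu_k(u)=\mu_{k+1}(v)$.
\item[(C3)] For some upper neighbour, $\mu_1$ is clean, contains $\mk{first}=\yes$, and has $\mk{col}_0$ as only sort. For some upper neighbour, $\mu_1$ is clean and has $\mk{row}_0$ as only sort.
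\item[(C4)] If $\mu_2(v)$ meets the premise of a growth demand, then $\mu_1(u)$ meets its goal for some lower neighbour $u$.
\item[(C5)] If $\mu_1(v)$ meets the premise of a shrink demand, then $\mu_2(w)$ meets its goal for some upper neighbour $w$.
\item[(C6)] Let $w,w'$ be upper neighbours such that $\mu_4(w)$ and $\mu_4(w')$ are clean and share no sort. Then for some upper neighbour $w''$, the label $\mu_4(w'')$ is clean and contains the sorts of both.
\end{itemize}
\end{definition}

\begin{proposition}[Expressibility]\label{prop:express}
From $\TS$ one can compute a formula $\phi_\TS\in\Lab$ that is satisfiable on $\U$ if and only if $\TS$ has a scaffold.
\end{proposition}
\begin{proof}
Adding a constant to all levels preserves scaffolds, so we may confine levels to $\{-41,\dots,41\}$. A \emph{type} is such a level together with eight labels. There are finitely many types. Whether $v$ satisfies (C1)--(C6) depends only on its type $\theta$ and on the set $\Xi$ of types of its neighbours. Compute the set $R$ of pairs $(\theta,\Xi)$ for which the conditions hold. Take variables $P_{c,\theta}$, and for $\{c,d\}=\{a,b\}$ put
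\begin{align*}
[\theta]_c&:=\K cP_{c,\theta}\land\bigwedge_{\eta\neq\theta}\neg\K cP_{c,\eta},\\
\chi_c^0&:=\bigvee_{(\theta,\Xi)\in R}\Big([\theta]_c\land\K c\bigvee_{\eta\in\Xi}[\eta]_d\land\bigwedge_{\eta\in\Xi}\neg\K c\neg[\eta]_d\Big),\\
\chi_c^{r+1}&:=\chi_c^0\land\K c\chi_d^r,\qquad\qquad \phi_\TS:=\chi_b^{40}.
\end{align*}
Under any valuation, the truth of $[\theta]_c$ and of $\chi_c^r$ depends only on the base of $c$. At most one $[\theta]_c$ holds at that base, and we then call $\theta$ its type. By Proposition~\ref{prop:edges}, $\chi_c^0$ says that the base and all its neighbours have types, and that the base satisfies (C1)--(C6). By induction, $\chi_c^r$ says this of all bases within distance $r$. So a model of $\phi_\TS$ yields a scaffold.

Conversely, given a scaffold, make $P_{c,\theta}$ true at the states where the base of $c$ lies in $\ball_{41}$ and has type $\theta$. Then $\phi_\TS$ is true wherever $b$ has base $y_*$. There is such a state because $y_*$ is adjacent to $y_*^{\dn}$.
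\end{proof}

\begin{theorem}[Adequacy of the reduction]\label{thm:adequacy}
A tiling system has a scaffold if and only if it has a recurrent tiling.
\end{theorem}
\begin{proof}
Appendix~\ref{app:sound} extracts a recurrent tiling from a scaffold, and Appendix~\ref{app:complete} builds a scaffold from a recurrent tiling.
\end{proof}

\begin{theorem}[Non-axiomatisability]\label{thm:main}
For every finite set of at least two agents, the set of $\Lab$-formulas that are valid on the standard state space $\U$ is $\Pi^1_1$-complete under many-one reductions. The same holds for $\LK$. In particular, these sets are not recursively enumerable, nor even arithmetical.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:express} and Theorem~\ref{thm:adequacy}, $\neg\phi_\TS$ is valid on $\U$ if and only if $\TS$ has no recurrent tiling. Hardness follows by Fact~\ref{fact:harel}.

By Lemma~\ref{lem:tokens}, the set $\U$ and the relations $\equiv_c$ are decidable. So it is an arithmetical property of a set $X$ of state--formula pairs that $X$ obeys the truth clauses. A formula $\phi$ is valid if and only if every such $X$ contains $(s,\phi)$ for all $s\in\U$. This is a $\Pi^1_1$ condition.
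\end{proof}

The lower bound uses $\U$ only through Proposition~\ref{prop:edges}. It therefore holds for every state space that realises the same pairs of bases, whatever else its states record.

\begin{corollary}[Instant interactive proofs]\label{cor:liip}
For two or more agents, interpret the language of LiiP on $\U$ by the concrete accessibility relations of \cite[Definition~3]{LiiP}. The set of valid formulas is $\Pi^1_1$-complete. So no recursively enumerable calculus is sound and complete for this interpretation.
\end{corollary}
\begin{proof}
The language includes $\Lab$. Its predefined atoms, which state that $M\in\cl_c^s$, are decidable. Its accessibility relations are generated from decidable relations by finite compositions, so they are uniformly recursively enumerable. Hence the upper-bound argument applies unchanged.
\end{proof}

\begin{corollary}[Bounded countersigning]\label{cor:bounded}
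Fix $g\geq200$, and restrict $\U$ to the states in which the bases of $a$ and $b$ have height at most $g$. Validity of $\Lab$-formulas on this space is $\Pi^1_1$-complete.
\end{corollary}
\begin{proof}
The graph is now the subgraph induced by the bases of height at most $g$. Use the radii $80$ and $81$ in place of $40$ and $41$. In Appendix~\ref{app:sound}, form the origin $o$ from $y_*^{\dn40}$ in place of $y_*$. Then $o$ is within distance $44$ of the centre and has height at most $g-38$. So the restriction does not affect the ball of radius $37$ around $o$, which contains all bases used there. In Appendix~\ref{app:complete}, take a centre of height $92$. All labelled bases then have heights between $11$ and $173$. The upper bound is as before.
\end{proof}

A valuation can be read as a policy that declares, for each distribution of credentials, which permissions hold (cf.\ \cite[Appendix~B]{LiiP}). Satisfiability then asks whether an epistemic requirement can be met by some policy.

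\begin{corollary}[Non-computable policies]\label{cor:policy}
Some $\Lab$-formula is satisfiable on $\U$, but not under any hyperarithmetical valuation.
\end{corollary}
\begin{proof}
Truth of a given formula at some state is a $\Pi^1_1$ property of the formula and the valuation. By a theorem of Kleene, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets \cite[4D.3]{Mos}. If the claim failed, satisfiability would thus be both $\Pi^1_1$ and $\Sigma^1_1$-complete, which is impossible.
\end{proof}

Finally, we check that both defining features of $\U$ are needed. A \emph{full system} is one in which every combination of the agents' local states occurs. A \emph{hypercube} is a product of sets of local states. Lomuscio, van der Meyden, and Ryan \cite{LMR} axiomatise a decidable logic $\mathrm{S5WD}_n$ that is sound and complete for each of these two classes.

\begin{proposition}[Sharpness]\label{prop:sharp}
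Let $n=|\agents|\geq2$. An $\LK$-formula is valid on the free space $\Free$ if and only if it is a theorem of $\mathrm{S5WD}_n$. It is valid on all state spaces that have only unforged states if and only if it is a theorem of $\mathrm{S5}_n$. Both problems are decidable.
\end{proposition}
\begin{proof}
For each agent $c$ choose $d\neq c$. As $N$ ranges over the terms built from the name $d$ by pairing, the $c$-bases $\cl_c(\sign Nd)$ are pairwise different. Moreover, $d$ can always derive $N$.

With bases as local states, $\Free$ is a full system, so it validates $\mathrm{S5WD}_n$. A non-theorem fails on a hypercube, whose factors we may take countable by the L\"owenheim--Skolem theorem. Map the infinitely many bases of each agent onto her factor. This gives a surjective p-morphism from $\Free$ to the hypercube, so the formula fails on $\Free$.

The logic $\mathrm{S5}_n$ is decidable, sound for equivalence relations, and complete for finite models \cite{FHMV}. Given a finite countermodel, take its worlds as states. Put $\msgs_c(s):=\{\sign Nd\}$, where $N$ encodes the equivalence class of $s$ for $c$. These states are unforged, and the relations $\equiv_c$ are the given ones.
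\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the laws of knowledge which hold when only unforgeability is assumed cannot be recursively axiomatised, even for two agents. This is compatible with Kramer's completeness theorem for his abstract interface. It shows that no recursive strengthening of his calculus captures the concrete semantics on the standard space. Our proof uses finite data bases, indistinguishability by derivable messages, and freely interpreted propositional variables. We have not treated encryption, agents who recall the order of receipt, or the language with persistent proofs only.

We end with related work. Fagin, Halpern, and Vardi \cite{FHV} showed that concrete assumptions on communication can validate laws of knowledge beyond S5, and they axiomatised these laws in several cases. The full systems of \cite{LMR} are the closest decidable relatives of $\U$. Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} show that deleting the forged states from such a system takes its logic from decidable to $\Pi^1_1$-complete. Cohen and Dam \cite{CD} axiomatise a first-order logic of knowledge and cryptography relative to a theory of terms and an $\omega$-rule. Their semantics is based on permutations of messages and differs from the one studied here. Proposition~\ref{prop:walks} is a static relative of Chandy and Misra's link between nested knowledge and message chains \cite{CM}.

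Highly undecidable bimodal logics also arise as products of transitive logics \cite{GKWZ}, where the frames have unbounded depth. Our two relations are equivalences. The closest technique is that of Almeida and Knudstorp \cite{AK} and of Pawlowski \cite{Paw}, who encode tilings in Medvedev frames by labelling sets and constraining their unions. The grid part of our reduction shares this idea, and parity classes of positions also occur in \cite{AK}. In those frames inclusion is the accessibility relation, and Medvedev's logic is $\Pi^0_1$-complete. Here inclusion and union have to be recovered from indistinguishability (Lemmas~\ref{lem:rigid}--\ref{lem:operations}), and the tickets raise the complexity to $\Pi^1_1$.

\begin{thebibliography}{GKWZ05}
\bibitem[AK26]{AK} R.~N. Almeida and S.~B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.
\bibitem[CD07]{CD} M.~Cohen and M.~Dam. A complete axiomatization of knowledge and cryptography. In \emph{Proceedings of LICS}, 2007.
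\bibitem[CM86]{CM} K.~M. Chandy and J.~Misra. How processes learn. \emph{Distributed Computing}, 1(1), 1986.
\bibitem[FHMV95]{FHMV} R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi. \emph{Reasoning about Knowledge}. MIT Press, 1995.
\bibitem[FHV92]{FHV} R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi. What can machines know? On the properties of knowledge in distributed systems. \emph{Journal of the ACM}, 39(2), 1992.
\bibitem[GKWZ05]{GKWZ} D.~Gabelaia, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. Products of `transitive' modal logics. \emph{Journal of Symbolic Logic}, 70(3), 2005.
\bibitem[Har85]{Harel85} D.~Harel. Recurring dominoes: making the highly undecidable highly understandable. \emph{Annals of Discrete Mathematics}, 24, 1985.
\bibitem[Har86]{Harel86} D.~Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. \emph{Journal of the ACM}, 33(1), 1986.
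\bibitem[HV89]{HV} J.~Y. Halpern and M.~Y. Vardi. The complexity of reasoning about knowledge and time, I: Lower bounds. \emph{Journal of Computer and System Sciences}, 38(1), 1989.
\bibitem[Kra12a]{LiP} S.~Kramer. A logic of interactive proofs (formal theory of knowledge transfer). arXiv:1201.3667, 2012.
\bibitem[Kra12b]{LiiP} S.~Kramer. Logic of non-monotonic interactive proofs (formal theory of temporary knowledge transfer). arXiv:1208.1842, 2012.
\bibitem[LMR99]{LMR} A.~Lomuscio, R.~van der Meyden, and M.~Ryan. Knowledge in multi-agent systems: initial configurations and broadcast. arXiv:cs/9909019, 1999.
\bibitem[MM05]{MM} J.~S. Miller and L.~S. Moss. The undecidability of iterated modal relativization. \emph{Studia Logica}, 79(3), 2005.
\bibitem[Mos09]{Mos} Y.~N. Moschovakis. \emph{Descriptive Set Theory}. American Mathematical Society, second edition, 2009.
\bibitem[Paw26]{Paw} P.~Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.
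\end{thebibliography}

\appendix
\section{Reduction-adequacy proof}\label{app:adequacy}

\subsection{From scaffolds to tilings}\label{app:sound}
Fix a scaffold with centre $y_*$. The base $y^-:=y_*\sqcup\cl_b(a)$ attests the same base as $y_*$, so it is within distance $2$ of $y_*$. Let the \emph{origin} $o$ be a seal of $y^-$. It is within distance $4$ of $y_*$ and contains the name $a$. By Lemma~\ref{lem:laws}.4,
\begin{equation}\label{eq:origin}
o^{\dn2}\subsetneq o,\quad\text{and every $b$-base strictly included in $o$ is included in $o^{\dn2}$.}
\end{equation}
Shift the levels so that $\ell(o)=0$. Conditions (C1)--(C6) hold within distance $36$ of $o$. Every walk used below has length at most $30$ and both ends within distance $16$ of $o$, so it stays in that region.

Let $W_k$ be the set of ends of walks of length $k$ from $o$. By Proposition~\ref{prop:walks}, every $v\in W_k$ satisfies $v^{\dn k}\subseteq o$ and $o^{\dn k}\subseteq v$. Put
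\[
T_k:=\{v\mid v^{\dn k}=o\}\subseteq W_k.
\]
Any seal $y$ of $o$ lies in $T_2$. A neighbour $x$ of $y$ satisfies $o=y^{\dn2}\subseteq x^{\dn}\subseteq y$, so $x^{\dn}$ is $o$ or $y$. Thus
\begin{equation}\label{eq:seal}
\text{every neighbour of a seal of $o$ lies in $T_1\cup T_3$.}
\end{equation}

\begin{lemma}[Rigidity of levels]\label{lem:rigid}
Let $k\leq8$ and $v\in W_k$. Then $v\in T_k$ if and only if $\ell(v)=k$.
\end{lemma}
\begin{proof}
\emph{Step 1. If $2\leq t\leq16$ and $p,q\in W_t$ have levels $t$ and $-t$, then $p$ or $q$ lies in $T_t$.} Otherwise $p^{\dn t}\subseteq o^{\dn2}$ by~\eqref{eq:origin}, whence
\[
p^{\dn(2t-2)}\subseteq o^{\dn t}\subseteq q.
\]
Symmetrically, $q^{\dn(2t-2)}\subseteq p$. So a walk of length $2t-2$ joins $p$ and $q$. Their levels differ by $2t$, which contradicts (C1).

By (C2), upper and lower neighbours always exist. Step~1 with $t=16$ therefore gives a sign $\varepsilon\in\{1,-1\}$ and some $z\in T_{16}$ with $\ell(z)=16\varepsilon$.

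\emph{Step 2. If $v\in T_k$ with $k\leq8$, then $\ell(v)=\varepsilon k$.} From $v$, take $k$ steps that each change the level by $-\varepsilon$, ending in $q$. Then $o=v^{\dn k}\subseteq q$ and $q^{\dn2k}\subseteq v^{\dn k}=o$. With Lemma~\ref{lem:laws}.2 we obtain
\[
z^{\dn16}=o\subseteq q\qquad\text{and}\qquad q^{\dn16}\subseteq q^{\dn2k}\subseteq o\subseteq z.
\]
So a walk of length $16$ joins $z$ and $q$, and hence $\varepsilon\ell(q)\geq0$. It follows that $\varepsilon\ell(v)=\varepsilon\ell(q)+k\geq k$. Equality holds because $v\in W_k$.

\emph{Step 3. If $v\in W_k$ with $k\leq8$ and $\ell(v)=\varepsilon k$, then $v\in T_k$.} Continue from $v$ for $8-k$ steps to some $p\in W_8$ of level $8\varepsilon$. Also take $q\in W_8$ of level $-8\varepsilon$. By Step~2, $q\notin T_8$, so $p\in T_8$ by Step~1. Since $p^{\dn(8-k)}\subseteq v$, we get $o=p^{\dn8}\subseteq v^{\dn k}\subseteq o$.

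\emph{Step 4. $\varepsilon=1$.} Suppose that $\varepsilon=-1$, and let $y$ be a seal of $o$. By Step~2, $y$ has level $-2$ and the members of $T_3$ have level $-3$. So by~\eqref{eq:seal}, each upper neighbour $x$ of $y$ lies in $T_1$. Such an $x$ has level $-1$, and thus has $o=x^{\dn}$ as an upper neighbour. By (C2), $\mu_2(o)\subseteq\mu_1(x)$. By (C3) at $y$, two of these labels $\mu_1(x)$ share no sort. Then $\mu_2(o)$ has no sort, contrary to (L1).
\end{proof}

In particular, for $v\in T_k$ with $k\leq7$, the upper neighbours of $v$ are exactly its neighbours in $T_{k+1}$. We now show that labels can be moved down to $T_1$. For $x\in T_1$, write $\mu(x):=\mu_1(x)$.

\begin{lemma}[Transfer of labels]\label{lem:transfer}\
\begin{enumerate}
\item If $x,x'\in T_1$ and $x\subseteq x'$, then $\mu(x)\subseteq\mu(x')$.
\item If $w\in T_{k+1}$ and $1\leq k\leq3$, then $\mu_{k+1}(w)=\mu(w^{\dn k})$.
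\end{enumerate}
\end{lemma}
\begin{proof}
We first prove the following claim. \emph{If $1\leq k\leq3$, $v\in T_k$, $u\in W_{k+2}$, $v\subseteq u$, and $\ell(u)=k$, then $\mu_k(v)\subseteq\mu_k(u)$.}

By (C2), five upward steps from $v$ lead to some $p$ with $\mu_{k+5}(p)=\mu_k(v)$. By Lemma~\ref{lem:rigid}, $p\in T_{k+5}$. Hence
\[
p^{\dn5}\subseteq v\subseteq u\qquad\text{and}\qquad u^{\dn5}\subseteq o^{\dn(3-k)}=p^{\dn8}\subseteq p.
\]
So there is a walk of length $5$ from $u$ to $p$. It leads from level $k$ to level $k+5$, so all its steps go up. By (C2), $\mu_{k+5}(p)\subseteq\mu_k(u)$, which proves the claim.

Item~1 is the case $k=1$, since $T_1\subseteq W_1\subseteq W_3$.

For item~2, $w$ is an upper neighbour of $w^{\dn}\in T_k$, so $\mu_{k+1}(w)\subseteq\mu_k(w^{\dn})$. By (C2), $w$ has a lower neighbour $u$ with $\mu_k(u)=\mu_{k+1}(w)$. The claim applies to $w^{\dn}\subseteq u$ and gives the reverse inclusion. So $\mu_{k+1}(w)=\mu_k(w^{\dn})$, and item~2 follows by induction on $k$.
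\end{proof}

The family $T_1$ is closed under joins by Lemma~\ref{lem:laws}.1. Call its minimal members under inclusion \emph{points}. We ascribe to each $x\in T_1$ the properties and marks of its label $\mu(x)$.

\begin{lemma}[Operations on $T_1$]\label{lem:operations}
Let $x,x'\in T_1$.
\begin{enumerate}
\item $x$ includes at least one and only finitely many points. A point included in $x\sqcup x'$ is included in $x$ or in $x'$.
\item If a point meets the premise of a growth demand, then it is included in a member of $T_1$ that meets the goal.
\item If $x$ meets the premise of a shrink demand, then it includes a member of $T_1$ that meets the goal.
\item If $x$ and $x'$ are clean and share no sort, then $x\sqcup x'$ is clean.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, the base $o=x^{\dn}$ is generated by the bases $\cl_b(M)$ with $\sign Mb\in x$. By~\eqref{eq:origin}, one of them equals $o$. For that $M$, the base $\cl_a(\sign Mb)\subseteq x$ lies in $T_1$. So every point is generated by a single $b$-signed token. Since $x$ includes only finitely many $a$-bases, the claims follow from Lemma~\ref{lem:tokens}.

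For 2, write the point as $p=\cl_a(\sign Mb)$ with $\cl_b(M)=o$. The seal $y$ of $o$ formed with this $M$ satisfies $y^{\dn}=p$. So $\mu_2(y)=\mu(p)$ by Lemma~\ref{lem:transfer}. By (C4), $y$ has a lower neighbour $u$ such that $\mu_1(u)$ meets the goal. This $u$ has level $1$, so it lies in $T_1$ by~\eqref{eq:seal} and Lemma~\ref{lem:rigid}. Finally, $p=y^{\dn}\subseteq u$.

For 3, (C5) gives a neighbour $w\in T_2$ of $x$ such that $\mu_2(w)$ meets the goal. Then $w^{\dn}\in T_1$, $w^{\dn}\subseteq x$, and $\mu(w^{\dn})=\mu_2(w)$.

For 4, both $x$ and $x'$ contain a $b$-signed message and hence the name $b$. Take seals of both and put $z:=x^+\sqcup(x')^+$. Then $z^{\dn2}=x\sqcup x'$, so $z\in T_3$. Since $(x')^{\dn2}=o^{\dn}=x^{\dn2}\subseteq x$, we have
\begin{equation}\label{eq:half}
(x^+\sqcup x')^{\dn2}=x.
\end{equation}
Choose $u$ with $u^{\dn}=x^+$, and put $w:=z^{\dn}\sqcup u$. Then $w^{\dn}=x^+\sqcup x'\subseteq z$, so $w$ is a neighbour of $z$. By~\eqref{eq:half}, $w^{\dn3}=x$. Thus $w\in T_4$ is an upper neighbour of $z$ with $\mu_4(w)=\mu(x)$. Symmetrically, some upper neighbour $w'$ has $\mu_4(w')=\mu(x')$.

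By (C6) and Lemma~\ref{lem:transfer}, $z$ has a neighbour $q\in T_4$ such that $q^{\dn3}$ is clean and has the sorts of both $x$ and $x'$. We have $q^{\dn}\subseteq z$. Suppose that $q^{\dn}$ lacked the new token of $(x')^+$. Then $q^{\dn}\subseteq x^+\sqcup x'$, and so $q^{\dn3}\subseteq x$ by~\eqref{eq:half}. By Lemma~\ref{lem:transfer}.1, $x$ would have the sorts of $x'$, which is impossible. Symmetrically, $q^{\dn}$ contains the new token of $x^+$. Hence $q^{\dn}=z$, and $x\sqcup x'=q^{\dn3}$ is clean.
\end{proof}

From here on we work only in $T_1$, and we use the monotonicity of $\mu$ freely. It implies that any member included in a clean one is clean. Two further consequences will be used repeatedly.
\begin{itemize}
\item If $x$ has the sort $\sigma$, then $x$ includes a point whose only sort is $\sigma$, by (S1) and (L1). In particular, every point has exactly one sort.
\item Let $x\subseteq x'$ with $x'$ clean, and let $x$ have the support of an attribute other than $\mk{own}_0$ and $\mk{own}_1$. Then $x$ and $x'$ give it the same unique value, by (L2).
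\end{itemize}
Subscripts of sorts, attributes, and $\mk{paid}$ are now read modulo $2$.

\paragraph{The grid.}
By (C3) at $o$, there is a clean point $c_0$ of sort $\mk{col}_0$ with $\mk{first}=\yes$. Suppose that $c_i$ is a clean point of sort $\mk{col}_i$. By (G1), it is included in a clean $x$ that has the sort $\mk{col}_{i+1}$ and the mark $\mk{next}_{\mk{col}_i}=\yes$. Choose a point $c_{i+1}\subseteq x$ of sort $\mk{col}_{i+1}$. Then $c_i\sqcup c_{i+1}$ is clean and has $\mk{next}_{\mk{col}_i}=\yes$. In the same way, choose clean points $r_k$ of sort $\mk{row}_k$ such that $r_k\sqcup r_{k+1}$ is clean and has $\mk{next}_{\mk{row}_k}=\yes$.

By Lemma~\ref{lem:operations}.4, $c_i\sqcup r_k$ is clean. Define $f(i,k)$ as its value of $\mk{tile}_{i,k}$. By the same lemma, $(c_i\sqcup c_{i+1})\sqcup r_k$ is clean. It has the marks
\[
\mk{next}_{\mk{col}_i}=\yes,\qquad \mk{tile}_{i,k}=f(i,k),\qquad \mk{tile}_{i+1,k}=f(i+1,k).
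\]
So $(f(i,k),f(i+1,k))\in H$ by (L3). Likewise, $c_i\sqcup(r_k\sqcup r_{k+1})$ shows that $(f(i,k),f(i,k+1))\in V$.

\paragraph{Recurrence.}
If $r_k$ has $\mk{hit}_k=\yes$, then $f(0,k)=\tau_0$, by (L4) applied to $c_0\sqcup r_k$. So it suffices to refute the supposition that, for some $n$, all $r_k$ with $k\geq n$ have $\mk{hit}_k=\no$.

Under this supposition, we construct for each $k\geq n$ a clean $x_k\supseteq r_k$ that has $\mk{paid}_k$ and exactly the sorts $\mk{row}_k$ and $\mk{tic}$. Demand (G2) provides $x_n$. Given $x_k$, the join $x_k\sqcup r_{k+1}$ is clean by Lemma~\ref{lem:operations}.4, and it meets the premise of (S4). Applying (S4) and then (S2), we obtain
\[
x_{k+1}\subseteq x_k'\subseteq x_k\sqcup r_{k+1}.
\]
Here $x_k'$ has $\mk{row}_k$ and $\mk{paid}_{k+1}$ but not $\mk{own}_k=\yes$. The base $x_{k+1}$ is clean, has $\mk{paid}_{k+1}$, and has exactly the sorts $\mk{row}_{k+1}$ and $\mk{tic}$. Each point in $x_{k+1}$ is included in $x_k$ or equals $r_{k+1}$. As $x_k$ lacks the sort $\mk{row}_{k+1}$, it follows that $x_{k+1}$ includes $r_{k+1}$ as its only row point. This completes the construction. It also shows that every ticket point in $x_{k+1}$ is included in $x_k$.

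Now let $k>n$, so that $r_k$ is the only point of sort $\mk{row}_k$ in $x_k\sqcup r_{k+1}$. By (S3), some member of $T_1$ included in $x_k$ has $\mk{row}_k$ and $\mk{tic}$ but not $\mk{own}_k=\no$. It includes $r_k$ and some ticket point $p$. By (L2), $r_k\sqcup p$ has $\mk{own}_k=\yes$. The base $x_k'$ has the sort $\mk{row}_k$, so it includes $r_k$. Since it lacks $\mk{own}_k=\yes$, it does not include $p$. Therefore $p$ is included in $x_k$ but not in $x_{k+1}$.

So the finite sets of ticket points in $x_{n+1},x_{n+2},\dots$ decrease strictly for ever. This is impossible, and $f$ is a recurrent tiling.\qed

\subsection{From tilings to scaffolds}\label{app:complete}
Fix a recurrent tiling $f$. Let $\Omega$ be the set of \emph{items}: a column $\mathrm C_k$ of sort $\mk{col}_{k\bmod2}$, a row $\mathrm R_k$ of sort $\mk{row}_{k\bmod2}$, and a ticket $\mathrm Z_k$ of sort $\mk{tic}$, for each number $k\in\mathbb N$. Let $k^*$ be the least $k'\geq k$ with $f(0,k')=\tau_0$, and put
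\[
Q_k:=\{\mathrm R_k,\mathrm Z_k,\mathrm Z_{k+1},\dots,\mathrm Z_{k^*}\}.
\]
For a finite non-empty $X\subseteq\Omega$, let $\lambda(X)$ consist of the following marks:
\begin{itemize}
\item the sorts of the members of $X$;
\item $\mk{clash}$, if two different members of $X$ have the same sort other than $\mk{tic}$;
\item for each attribute, and each choice of one member of $X$ for every sort in its support, the mark that gives it the intended value of Table~\ref{tab:attributes} with respect to $f$;
\item $\mk{paid}_j$, if $Q_k\subseteq X$ for some $k$ of parity $j$.
\end{itemize}

\begin{lemma}[Intended labels]\label{lem:intended}
The map $\lambda$ is monotone, and its values are labels. If $\lambda(X)$ meets the premise of a growth demand, then $\lambda(X')$ meets the goal for some finite $X'\supseteq X$. The same holds for shrink demands, with a non-empty $X'\subseteq X$. If $\lambda(X)$ and $\lambda(Y)$ are clean and share no sort, then $\lambda(X\cup Y)$ is clean.
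\end{lemma}
\begin{proof}
Every mark asserts that certain items are present, so $\lambda$ is monotone. The set $\lambda(X)$ is clean exactly when $X$ has at most one item of each sort other than $\mk{tic}$. This gives the last claim and, as $f$ is a tiling, (L1)--(L4).

For (G1), $X$ is a single column or row, and we add its successor. For (G2), $X=\{\mathrm R_k\}$, and we take $Q_k$. For (S1), take one item of sort $\sigma$. In the remaining cases $Q_k\subseteq X$ for some $k$ of parity $j$. For (S2) take $Q_k$, and for (S3) take $\{\mathrm R_k,\mathrm Z_k\}$. For (S4), $\mathrm R_k$ is the only row of its parity in $X$. So $\mathrm R_{k+1}\in X$ and $f(0,k)\neq\tau_0$, whence $(k+1)^*=k^*$. Take $\{\mathrm R_k\}\cup Q_{k+1}$, which does not contain $\mathrm Z_k$.
\end{proof}

We now let signed messages carry items. Enumerate $\Omega$ as $\omega_0,\omega_1,\dots$. A message $\sign{(M,N)}c$ \emph{carries} $\omega_n$ if $N$ contains exactly $n$ pairing symbols. Every other signed message carries $\omega_0$.

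For $\{c,d\}=\{a,b\}$, the \emph{rank} of $t=\sign Mc$ is $h(\cl_d(t))$. By Lemma~\ref{lem:laws}.3 and Proposition~\ref{prop:height}, this equals $h(\cl_c(M))+1$. In particular, there are bases of all heights. Call $t$ \emph{prime} if no proper $c$-signed subterm of $t$ has the same rank.

Every partner-signed member of a base $v$ has rank at most $h(v)$. If $h(v)\geq3$, this bound is attained. Indeed, $v^{\dn}$ then has height at least $2$, and so it is a non-empty join of the bases generated by the contents of those members. A smallest message attaining the bound is prime. So for $h(v)\geq3$ we may define the finite non-empty set $\code(v)$ of items carried by the prime partner-signed members of $v$ of rank $h(v)$. By Lemma~\ref{lem:tokens},
\begin{equation}\label{eq:code}
\code(v\sqcup w)=
\begin{cases}
\code(v)\cup\code(w)&\text{if }h(w)=h(v),\\
\code(v)&\text{if }h(w)<h(v).
\end{cases}
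\end{equation}
We use height as level, so ``upper'' and ``lower'' now refer to $h$.

\begin{lemma}[Choice of codes]\label{lem:choice}
Let $v$ be a base with $h(v)\geq3$, and let $X\subseteq\Omega$ be finite and non-empty.
\begin{enumerate}
\item Some upper neighbour $w$ of $v$ has $\code(w)=X$.
\item If $X\subseteq\code(v)$, then some upper neighbour $w$ of $v$ has $\code(w^{\dn})=X$.
\item If $h(v)\geq5$ and $X\supseteq\code(v^{\dn})$, then some lower neighbour $u$ of $v$ has $\code(u)=X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c$ be the owner of $v$, with partner $d$.

For 1, take a $d$-signed $t\in v$ of rank $h(v)$. For $\omega_n\in X$, let $N_n$ be built from the name $c$ with $n$ pairing symbols, and put $t_n:=\sign{(t,N_n)}c$. The content of $t_n$ generates the $c$-base $\cl_c(t)$, so $t_n$ has rank $h(v)+1$. Put
\[
w:=v^{\dn}\sqcup\cl_d(\{t_n\mid\omega_n\in X\}).
\]
Then $w^{\dn}=v^{\dn2}\sqcup\cl_c(t)\subseteq v$, so $w$ is a neighbour of $v$, of height $h(v)+1$. A proper $c$-signed subterm of $t_n$ is a subterm of the content of $t$, and hence lies in $v^{\dn}$. So all $c$-signed members of $w$ other than the $t_n$ lie in $v^{\dn}$ and have rank at most $h(v)-1$. Thus the $t_n$ are prime, and $\code(w)=X$.

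For 2, choose for each item of $X$ a prime $d$-signed member of $v$ of rank $h(v)$ that carries it. These messages generate a $c$-base $v'\subseteq v$ of height $h(v)$. By primeness they are its only $d$-signed members of that rank, so $\code(v')=X$. Choose $u$ with $u^{\dn}=v'$, and put $w:=v^{\dn}\sqcup u$. Then $w^{\dn}=v^{\dn2}\sqcup v'$ is included in $v$ and has height $h(v)$. So $w$ is an upper neighbour of $v$, and $\code(w^{\dn})=X$ by~\eqref{eq:code}.

For 3, item~1 gives an upper neighbour $w$ of $v^{\dn2}$ with $\code(w)=X$. Put $u:=v^{\dn}\sqcup w$. Then $u^{\dn}=v^{\dn2}\subseteq v$, so $u$ is a neighbour of $v$. It has height $h(v)-1$, and $\code(u)=X$ by~\eqref{eq:code}.
\end{proof}

Choose as centre a $b$-base of height $52$. Every $v\in\ball_{41}$ has height at least $11$, so we may define
\[
\ell(v):=h(v),\qquad \mu_k(v):=\lambda\big(\code(v^{\dn(k-1)})\big)\quad(1\leq k\leq8).
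\]
We check the conditions of Definition~\ref{def:scaffold} at $v\in\ball_{40}$.
\begin{itemize}
\item[(C1)] This is part of Proposition~\ref{prop:height}.
\item[(C2)] If $w$ is an upper neighbour, then $w^{\dn k}\subseteq v^{\dn(k-1)}$, and these two bases have equal height. So $\mu_{k+1}(w)\subseteq\mu_k(v)$, by~\eqref{eq:code} and the monotonicity of $\lambda$. Equality holds for any $w$ with $w^{\dn}=v$, and there is one by Lemma~\ref{lem:laws}.3. The required lower neighbour is $v^{\dn}$.
\item[(C3)] Apply Lemma~\ref{lem:choice}.1 to $\{\mathrm C_0\}$ and to $\{\mathrm R_0\}$.
\item[(C4)] Apply Lemma~\ref{lem:intended} to $\code(v^{\dn})$, and then Lemma~\ref{lem:choice}.3.
\item[(C5)] Apply Lemma~\ref{lem:intended} to $\code(v)$, and then Lemma~\ref{lem:choice}.2.
\item[(C6)] The join $w\sqcup w'$ of two upper neighbours is an upper neighbour. By Lemma~\ref{lem:laws}.1 and~\eqref{eq:code},
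\[
\code\big((w\sqcup w')^{\dn3}\big)=\code(w^{\dn3})\cup\code\big((w')^{\dn3}\big).
\]
So by Lemma~\ref{lem:intended}, $\mu_4(w\sqcup w')$ is clean and contains the sorts of both labels.
\end{itemize}
Hence $\TS$ has a scaffold.\qed

\end{document}
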